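# Memory Complexity of Quantum Sample Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract:** In quantum sample tomography, a state can be represented by a recurrent network that reads one single-qubit basis at a time and emits the corresponding outcome. Existing theory counts the bases needed to train such a network. In this paper, we ask how many bits its hidden state must hold. Consider Haar-random product bases and $n$-qubit density matrices with at most $s$ nonzero entries, where $n^{64}\le s\le 4^n$. We prove that $(1+o(1))\,n\log_2\ln s$ bits are necessary and sufficient for every fixed mean classical fidelity strictly between $\sqrt\pi/2$ and $1$. For superpolynomial $s$, this holds at every fixed fidelity in $(0,1)$. Thus even polynomially sparse states require superlinear memory. Haar-random pure states show a sharp transition: no memory is needed for fidelity $\sqrt\pi/2-o(1)$, while any fixed improvement costs $(1+o(1))\,n\log_2 n$ bits.

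**Keywords:** quantum sample tomography; recurrent neural network; sparse state; communication complexity

## 1. Introduction

A full description of an $n$-qubit state is exponentially large, but many applications need only its measurement statistics. This has motivated generative models of measurement data [1,2]. Smith, Gray and Kim [3] made the measurement basis an input of the model and called the resulting task sample tomography. Tang and Lai [4] studied this task for sparse density matrices, following the learning framework of Aaronson [5]. Their model is a recurrent neural network (RNN) that processes the qubits in order. They test it on Haar-random product bases, score it by classical fidelity, and set its hidden dimension to $2n^2$. Their theory concerns the size of the training set and leaves the necessary size of the hidden state undetermined.

Several related costs are known. Projective measurements on a singlet can be simulated with one bit of communication, and the transmission of a qubit with two [6]. Joint measurements on $n$ qubits require exponentially many bits [7,8], even when only a cross-entropy score must be reproduced [9]. For single-qubit measurements held by $n$ separate parties, $O(n^2)$ expected bits suffice [10], and GHZ states require $\Omega(n\log n)$ bits in total [11]. The latter bound sums over all parties and does not apply to a single cut. Renner [12] recently showed that no finite classical description of a qubit reproduces joint measurements on arbitrarily many qubits in a star network, and noted that his bounds are sensitive to noise.

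Memory has also been studied directly in sequence models. Contextuality gives lower bounds for hidden Markov models [13] and for networks that read descriptions of multimode Pauli operators [14]. The memory of autoregressive neural quantum states is examined in [15]. To our knowledge, these works neither determine the memory needed for random single-qubit bases nor describe its dependence on sparsity.

In this paper, we determine this memory, including its leading constant. A network that stores each basis to constant accuracy uses $O(n)$ bits, and the single-qubit results of [6] might suggest that this is enough. Theorem 1 shows that polynomially sparse states need about $\log_2\ln n$ bits per qubit, and general states about $\log_2 n$. The upper bound depends only on the Shannon entropy of the diagonal of the state. The lower bound holds regardless of the weights, the training procedure and the computation performed at each step.

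Section 2 formulates the problem and states the main theorem. Section 3 constructs a sampler with small memory. Section 4 proves the matching lower bound. Section 5 gives the consequences for RNNs, and Section 6 lists some remaining questions.

## 2. Preliminary

We begin with the notation. Let $\Omega=SU(2)\times\{0,1\}$ carry the product of the Haar and uniform probability measures. Integrals, densities and the measure $|A|$ of a set $A\subseteq\Omega^n$ refer to the corresponding product measure. For $\omega=(U,y)$, put $|\omega\rangle=U^\dagger|y\rangle$, and use tensor products for $\omega\in\Omega^n$. For one qubit, $2\int|\omega\rangle\langle\omega|\,d\omega=I$, and $|\langle\omega|\chi\rangle|^2$ is uniform on $[0,1]$ for every unit vector $\chi$.

If a state $\rho$ is measured in independent Haar-random single-qubit bases, the record of bases and outcomes has density

$$P_\rho(\omega)=2^n\langle\omega|\rho|\omega\rangle .$$

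We write $Z_j$ for the Pauli $Z$ operator on qubit $j$, and $H(\rho)$ for the Shannon entropy of $\operatorname{diag}\rho$. Entropies and mutual information use natural logarithms. The letter $C$ denotes an absolute constant that may change between occurrences.

The question studied in [4] can be summarized as follows.

**Problem 1.** *How many random bases $U$, each given with the distribution $\operatorname{diag}(U\rho U^\dagger)$, suffice to predict this distribution in a new basis?*

Our question concerns the machine that makes the prediction.

**Definition 1.** *A recurrent sampler with $b$ bits has at most $2^b$ hidden states and a fixed initial state $h_0$. At step $j=1,\dots,n$, it reads $U_j$ and draws an outcome $y_j$ and a hidden state $h_j$. Their joint law is an arbitrary measurable function of $(j,h_{j-1},U_j)$ and of a random seed. The seed is independent of the bases, is available at every step, and is not counted as memory. The sampler has deterministic updates if it has no seed and $h_j$ is a function of $(j,h_{j-1},U_j,y_j)$.*

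Let $q_U$ be the output distribution for the bases $U=U_1\otimes\cdots\otimes U_n$. The record of the sampler has density $q(\omega)=2^nq_U(y)$. Its mean classical fidelity, which is the score used in [4], is

$$F(P_\rho,q)=\mathbb E_U\sum_y\sqrt{\langle y|U\rho U^\dagger|y\rangle\,q_U(y)}=\int\sqrt{P_\rho q}=1-\tfrac12\big\|\sqrt{P_\rho}-\sqrt q\big\|_2^2 .$$

**Problem 2.** *Given $0<f<1$, what is the least integer $b=B(n,s,f)$ such that every $n$-qubit density matrix with at most $s$ nonzero entries has a recurrent sampler with $b$ bits and mean fidelity at least $f$?*

The sampler may depend on $\rho$ in any way, so a lower bound for Problem 2 persists with unlimited training data. Our main result is the following.

**Theorem 1.** *The quantity $B(n,s,f)$ satisfies:*

*(1) For every fixed $f\in(\sqrt\pi/2,1)$, uniformly for $n^{64}\le s\le4^n$,*

$$B(n,s,f)=(1+o(1))\,n\log_2\ln s .$$

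*(2) For every $f\in(0,1)$ and $\varepsilon>0$, there is $C_{f,\varepsilon}$ such that, for all large $n$ and all $n^{C_{f,\varepsilon}}\le s\le 4^n$,*

$$(1-\varepsilon)\,n\log_2\ln s\le B(n,s,f)\le(1+\varepsilon)\,n\log_2\ln s .$$

*The upper bounds are attained with deterministic updates, and the lower bounds hold for pure states.*

Some lower restriction on $s$ is necessary, since $s=1$ requires no memory. We have not optimized the exponent $64$. The constant $\sqrt\pi/2\approx0.886$ is the mean modulus of a standard complex Gaussian, familiar from Porter–Thomas statistics.

For the upper bound, we show that dephasing of strength about $1/H(\rho)$ barely changes the measurement record. The dephased measurement can be refined into one with discrete labels, and the sampler stores these labels. Discretizing noisy measurements is a known device in local hidden variable models [16]. Our use of entropy as a budget for conditional variances resembles correlation rounding [17].

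For the lower bound, we couple a long register to a short one through a random matrix. A small hidden state must merge many records of the long register, and the short register can detect this. Scoring a classical message against random amplitudes is close in spirit to [9]. Here the state is fixed and sparse, and all measurements act on single qubits. We control all possible hidden states at once by a version of Maurey's empirical method [18].

## 3. Entropy and Rounding

Let $\sigma_j$ be the state of qubits $j,\dots,n$ conditioned on the record $\omega_{<j}$, and put $m_j=\operatorname{tr}(\sigma_jZ_j)$. The first lemma bounds the total variance of $Z_j$ along the measurement.

**Lemma 1.** *For every state $\rho$, we have $\sum_{j=1}^n\mathbb E(1-m_j^2)\le18H(\rho)$.*

**Proof.** Fix $\omega_{<j}$. Let $X$ be the result of measuring qubits $j+1,\dots,n$ in the computational basis, and let $m(X)$ be the conditional expectation of $Z_j$ given $X$. Measurements on different qubits commute, so

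$$H(\sigma_j)-\mathbb E_{\omega_j}H(\sigma_{j+1})=H(Z_j\mid X)+I(X;\omega_j).$$

The binary entropy of $p$ is at least $2p(1-p)$. Hence the first term on the right is at least $\frac12\mathbb E(1-m(X)^2)$.

The function $\langle\omega_j|Z|\omega_j\rangle$ takes values in $[-1,1]$ and has conditional mean $m(X)/3$. Pinsker's inequality therefore gives $I(X;\omega_j)\ge\frac1{18}\operatorname{Var}m(X)$. Since

$$\mathbb E(1-m(X)^2)+\operatorname{Var}m(X)=1-m_j^2,$$

the expected entropy drops by at least $(1-m_j^2)/18$. Averaging and summing over $j$ proves the claim. □

Let $\rho_\eta$ be obtained from $\rho$ by applying each $Z_j$ independently with probability $\eta\le1/2$. The resulting error has no factor of $n$.

**Lemma 2.** *We have $F(P_\rho,P_{\rho_\eta})\ge1-18\eta H(\rho)$.*

**Proof.** Consider the functions in $L^2(\Omega^n)$ that are invariant under each substitution $U_j\mapsto-U_j$. On this space, the substitutions $U_j\mapsto U_j(iZ)$ define commuting self-adjoint involutions $T_j$. For $\psi=\sqrt{P_\rho}$, we have $T_j\psi=\sqrt{P_{Z_j\rho Z_j}}$.

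The Cauchy–Schwarz inequality gives

$$\sqrt{\langle\omega|\sigma_j|\omega\rangle\langle\omega|Z_j\sigma_jZ_j|\omega\rangle}\ge|\langle\omega|Z_j\sigma_j|\omega\rangle| .$$

Integrating first over $\omega_{\ge j}$, we obtain $\langle\psi,T_j\psi\rangle\ge\mathbb E|m_j|\ge\mathbb Em_j^2$.

The operators $A_j=(1-\eta)I+\eta T_j$ commute and have spectra in $[0,1]$. Thus $I-\prod_jA_j\preceq\sum_j(I-A_j)$. Concavity of the square root gives $\sqrt{P_{\rho_\eta}}\ge\prod_jA_j\psi$ pointwise. Consequently,

$$1-F(P_\rho,P_{\rho_\eta})\le\eta\sum_j\langle\psi,(I-T_j)\psi\rangle\le\eta\sum_j\mathbb E(1-m_j^2),$$

and Lemma 1 applies. □

We next discretize the dephased measurement. From now on, let $0<\eta\le1/256$. For $\ell\in\mathbb Z$, define

$$\Delta_\ell=2^{\ell+1}\sqrt\eta,\qquad\Lambda_\ell=\{\zeta\in\Delta_\ell(\mathbb Z+i\mathbb Z):|\zeta|\le2^{\ell+2}\}.$$

The set $\Lambda_\ell$ has at most $17/\eta$ elements.

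**Lemma 3.** *If $2^\ell\le|z|<2^{\ell+1}$, there is a probability distribution $\lambda_z$ on $\Lambda_\ell$ under which*

$$\mathbb E\zeta=(1-2\eta)z,\qquad\mathbb E|\zeta|^2=|z|^2,\qquad|\zeta-z|\le8\sqrt\eta\,|z| .\tag{1}$$

**Proof.** The required variance is $V=4\eta(1-\eta)|z|^2$. Round $(1-2\eta)z$ without bias to a corner of a lattice square containing it. This has variance at most $\Delta_\ell^2/2\le V$. Since $4\Delta_\ell^2>V$, we can raise the variance to exactly $V$ by adding an independent symmetric variable with values in $\{0,\pm2\Delta_\ell\}$. Finally,

$$|\zeta-z|\le2\eta|z|+(2+\sqrt2)\Delta_\ell\le8\sqrt\eta\,|z|\le|z|/2,$$

which also shows that $\zeta\in\Lambda_\ell$. □

Put $|e_z\rangle=|0\rangle+z|1\rangle$. Outside a null set, each $\omega\in\Omega$ has a unique $z\ne0$ with $|\omega\rangle\propto|e_z\rangle$. By (1),

$$\sum_\zeta\frac{\lambda_z(\zeta)}{1+|z|^2}|e_\zeta\rangle\langle e_\zeta|=(1-\eta)|\omega\rangle\langle\omega|+\eta Z|\omega\rangle\langle\omega|Z .\tag{2}$$

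For a given basis, the summands in (2), indexed by $(y,\zeta)$, therefore form a measurement. We call it the *labelled measurement*. Once $\omega$ is known, the label $\zeta$ carries little information about the other qubits.

**Lemma 4.** *Let $\sigma$ be a state of a qubit and a second system, and let $m$ be the expectation of $Z$ on the qubit. Apply the labelled measurement to the qubit in a Haar-random basis. Apply any fixed measurement, with result $Y$, to the second system. Then*

$$I(\zeta;Y\mid\omega)\le C\eta(1-m^2).$$

**Proof.** Purify $\sigma$ as $|0\rangle\psi_0+|1\rangle\psi_1$. Let $M(Y)$ be the operator density of the second measurement, and put $\chi_i=M(Y)^{1/2}\psi_i$. The joint density of $(\omega,\zeta,Y)$ is

$$\frac{2\lambda_z(\zeta)Q(\zeta)}{1+|z|^2},\qquad Q(\zeta)=\|\chi_0+\bar\zeta\chi_1\|^2 .\tag{3}$$

Let $\bar Q$ be the mean of $Q$ under $\lambda_z$. Given $(\omega,Y)$, the label has law $\lambda_zQ/\bar Q$. The conditional mutual information is at most the expected relative entropy of this law with respect to $\lambda_z$. Bounding relative entropy by the $\chi^2$-divergence gives

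$$I(\zeta;Y\mid\omega)\le\iint\frac{2}{1+|z|^2}\,\frac{\operatorname{Var}_{\lambda_z}Q}{\bar Q}\,dY\,d\omega .$$

Put $e=\zeta-\mathbb E\zeta$, $V=\mathbb E|e|^2=4\eta(1-\eta)|z|^2$ and $\chi=\chi_0+\overline{\mathbb E\zeta}\,\chi_1$. Then $|e|\le C\sqrt V$ and $\bar Q=\|\chi\|^2+V\|\chi_1\|^2$. It follows that

$$|Q-\bar Q|\le2|e|\,\|\chi\|\,\|\chi_1\|+\big||e|^2-V\big|\,\|\chi_1\|^2\le C\sqrt{V\bar Q}\,\|\chi_1\| .$$

Since $\int\|\chi_1\|^2dY=\|\psi_1\|^2$, the information is at most $C\eta\|\psi_1\|^2$.

Now put $\lambda'(\zeta)=\lambda_z(\zeta)|\zeta|^2/|z|^2$. The density (3) also equals

$$\frac{2\lambda'(\zeta)\,\|\chi_1+\bar\zeta^{-1}\chi_0\|^2}{1+|z|^{-2}} .$$

Under $\lambda'$, the pair $(1/\zeta,1/z)$ satisfies (1) with $16$ in place of $8$. The same argument thus gives the bound $C\eta\|\psi_0\|^2$. The smaller of $\|\psi_0\|^2$ and $\|\psi_1\|^2$ is $(1-|m|)/2\le1-m^2$. □

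These lemmas give the upper bound for every state, pure or mixed.

**Theorem 2.** *For every $n$-qubit state $\rho$ and every $0<\varepsilon<1$, there is a recurrent sampler with deterministic updates such that*

$$b\le n\log_2\frac{1+H(\rho)}{\varepsilon}+Cn,\qquad F(P_\rho,q)\ge1-\varepsilon-(3/4)^n .$$

**Proof.** Apply the labelled measurement to the qubits of $\rho$ in order. By (2), the record $\omega$ has density $P_{\rho_\eta}$. Each effect is a multiple of $|e_\zeta\rangle\langle e_\zeta|$, so the conditional state $\tilde\sigma_j$ of qubits $j,\dots,n$ depends only on $\zeta_{<j}$. A machine that stores the labels can therefore reproduce this experiment exactly.

We first make its updates deterministic. Let the machine draw $y_j$ and then compute $\zeta_j$ as a function of $(\zeta_{<j},\omega_j,\theta_j)$, where the $\theta_j$ are independent and uniform on $[0,1]$. Let $q_\theta$ be the density of $\omega$ given $\theta$. The variable $\theta_j$ is independent of $(\theta_{<j},\omega_{\le j})$ and affects later steps only through $\zeta_j$. The chain rule and Lemma 4 give

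$$\begin{aligned}\mathbb E_\theta D_{\rm KL}(q_\theta\|P_{\rho_\eta})=I(\theta;\omega)&\le\sum_jI(\zeta_j;\omega_{>j}\mid\theta_{<j},\omega_{\le j})\\&\le C\eta\sum_j\mathbb E\big(1-(\operatorname{tr}\tilde\sigma_jZ_j)^2\big).\end{aligned}$$

The conditional mean of $\operatorname{tr}\tilde\sigma_jZ_j$ given $\omega_{<j}$ is the quantity $m_j$ for the state $\rho_\eta$. This state has the same diagonal as $\rho$. By Jensen's inequality and Lemma 1, the last sum is at most $18H(\rho)$.

Fix $\theta$ for which the relative entropy is at most its mean. Relative entropy dominates $\|\sqrt{q_\theta}-\sqrt{P_{\rho_\eta}}\|_2^2$. Lemma 2 and the triangle inequality now yield

$$1-F(P_\rho,q_\theta)\le C_1\eta H(\rho)$$

for an absolute constant $C_1\ge256$. Choose $\eta=\varepsilon/(C_1(1+H(\rho)))$.

It remains to store the labels. Encode $\zeta_j$ by the sign of $\ell$, the value of $|\ell|$ in unary, and its position in $\Lambda_\ell$. This takes at most $\log_2(17/\eta)+a_j+4$ bits, where $a_j=|\log_2|z_j||$. The two outcomes of a basis have reciprocal values of $|z|$, so $a_j$ depends only on $U_j$. The $a_j$ are therefore independent, and

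$$\mathbb E\,2^{a_j}=2\int_0^{1/2}\sqrt{\frac{1-x}{x}}\,dx=1+\frac\pi2<3 .$$

Hence $\sum_ja_j\le2n$ except with probability at most $(3/4)^n$. Allow $n\log_2(17/\eta)+6n$ bits and one overflow state, in which the outputs are arbitrary. This lowers the mean fidelity by at most $(3/4)^n$. □

## 4. Memory Complexity

We now construct states for which Theorem 2 is asymptotically optimal. They consist of $L$ identical blocks, where $L\ge1$ is fixed. A block has a head of $t$ qubits and a tail of $k$ qubits. The parameters are

$$k=\lceil7\log_2n\rceil,\qquad t=\lfloor n/L\rfloor-k,\qquad\ln n\le d\le t/2,\qquad c=t\ln\frac{d}{40\ln d}.$$

Throughout this section, $n$ is sufficiently large and all estimates are uniform in $d$. We write $u\in\Omega^t$ for the record of a head and $v\in\Omega^k$ for the record of a tail.

Given a list $x^1,\dots,x^N\in\{0,1\}^t$, possibly with repetitions, define the probability density

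$$\mu(u)=\frac{2^t}{N}\sum_{i=1}^N|\langle u|x^i\rangle|^2 .$$

Let $\varphi(u)\in\mathbb C^N$ be the normalization of the vector $(\langle u|x^i\rangle)_i$, which is nonzero for almost every $u$.

**Definition 2.** *The list is spread if there is a set $\Gamma\subseteq\Omega^t$ with $\int_\Gamma\mu\ge1-1/d$ and the following property. Whenever $A\subseteq\Gamma$ and $|A|\ge e^{-c}$, independent uniform points $u,u'\in A$ satisfy*

$$\mathbb E|\langle\varphi(u),\varphi(u')\rangle|^2\le d^{-5/2}.$$

**Lemma 5.** *There is a spread list with $N=\lceil e^{24d}\rceil$. When $d=t/2$, the list of all $2^t$ strings is also spread.*

**Proof.** Put $p=d/t$ and $\varrho=\operatorname{diag}(1-p,p)^{\otimes t}$. Let $X$ have independent Bernoulli$(p)$ coordinates, and define

$$\nu(u)=2^t\langle u|\varrho|u\rangle,\qquad\xi_u(x)=\frac{\langle u|x\rangle}{\sqrt{\langle u|\varrho|u\rangle}},\qquad\kappa(u,u')=\mathbb E_X\,\xi_u\overline{\xi_{u'}} .$$

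The kernel $\kappa$ factors over the qubits. Let $D_j=1-|\langle u_j|u'_j\rangle|^2$. In the inner product defined by $\operatorname{diag}(1-p,p)$, the Gram determinant of $|u_j\rangle,|u_j'\rangle$ is $p(1-p)D_j$, and both squared norms are at most $1-p$. Hence

$$|\kappa(u,u')|^2\le\prod_j(1-pD_j)\le e^{-p\sum_jD_j}.$$

For fixed $u'$, the $D_j$ are independent and uniform on $[0,1]$. Their sum is at most $x$ with probability at most $x^t/t!\le(ex/t)^t$. Therefore

$$\big|\{u:|\kappa(u,u')|^2>d^{-3}\}\big|\le\Big(\frac{3e\ln d}{d}\Big)^t\le4^{-t}e^{-c}.\tag{4}$$

For $p=1/2$ and the complete list, $|\langle\varphi(u),\varphi(u')\rangle|=|\kappa(u,u')|$. Thus (4) proves the second assertion, with $\Gamma=\Omega^t$.

To obtain a short list, we truncate $\xi_u$ and sample. Its third moment satisfies

$$\int\nu(u)\,\mathbb E_X|\xi_u|^3du=\left(\int_0^1\frac{2(1-p)x^{3/2}+2p(1-x)^{3/2}}{\sqrt{(1-p)x+p(1-x)}}\,dx\right)^t\le(1+4p)^t\le e^{4d}.$$

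Here we bounded the denominator below by $\sqrt{(1-p)x}$ and used $\int_0^1(1-x)^{3/2}x^{-1/2}dx=3\pi/8$. Write $\xi_u=\xi_u'+\xi_u''$, where $\xi_u'=\xi_u\mathbf 1_{\{|\xi_u|\le e^{5d}\}}$. Then $\int\nu\,\mathbb E_X|\xi_u''|^2\le e^{-d}$.

Draw $x^1,\dots,x^N$ as independent copies of $X$, and let $\hat{\mathbb E}$ denote the average over this list. Let $\Gamma$ consist of the $u$ for which each of

$$\mathbb E_X|\xi_u''|^2,\qquad\hat{\mathbb E}|\xi_u''|^2,\qquad\big|(\hat{\mathbb E}-\mathbb E_X)|\xi'_u|^2\big|$$

is at most $d^{-3}$. By the inequalities of Markov and Chebyshev, the expectation of $\int_{\Gamma^c}\nu$ is at most $2d^3e^{-d}+d^6e^{-4d}=o(d^{-3})$.

Call a pair $(u,u')$ exceptional if $|(\hat{\mathbb E}-\mathbb E_X)\xi_u'\overline{\xi'_{u'}}|>d^{-2}$. Hoeffding's inequality, applied to the real and imaginary parts, shows that a fixed pair is exceptional with probability at most

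$$4\exp\big(-e^{4d}/(4d^4)\big)\le e^{-n^3}.$$

We can therefore fix a list for which $\int_{\Gamma^c}\nu\le d^{-3}$ and the exceptional pairs have measure at most $2e^{-n^3}$.

On $\Gamma$, the ratio $\mu/\nu=\hat{\mathbb E}|\xi_u|^2$ is within $2d^{-3}$ of $1$. This gives $\int_\Gamma\mu\ge1-3d^{-3}$. For a pair in $\Gamma^2$ that is not exceptional, Cauchy–Schwarz bounds all terms involving $\xi''$ and yields

$$|\langle\varphi(u),\varphi(u')\rangle|\le2|\kappa(u,u')|+Cd^{-3/2}.$$

By (4), the expectation in Definition 2 is at most $Cd^{-3}+4^{-t}+2e^{2c-n^3}\le d^{-5/2}$. □

Fix a spread list. Let $G$ be a $2^k\times N$ matrix whose entries are independent copies of a standard complex Gaussian $\gamma$, normalized by $\mathbb E|\gamma|^2=1$. With $G_i$ denoting its $i$-th column, define

$$\Psi=\frac1{\sqrt{2^kN}}\sum_{i=1}^N|x^i\rangle\otimes G_i,\qquad g(u,v)=\langle v|G\varphi(u)\rangle .$$

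Each $g(u,v)$ has the law of $\gamma$. The record density of the state $\Psi/\|\Psi\|$ is

$$P(u,v)=\frac{\mu(u)|g(u,v)|^2}{\|\Psi\|^2}.\tag{5}$$

We use the Gaussian concentration inequality [19, Theorem 5.6] in its complex form.

**Theorem 3 (Gaussian concentration).** *Let $\Phi$ be a real function of independent standard complex Gaussians, with Lipschitz constant $K$ in the Euclidean norm. Then $\Pr(\Phi\ge\mathbb E\Phi+x)\le e^{-x^2/K^2}$ for all $x>0$.*

As $n\to\infty$, the following limits hold in probability:

$$\|\Psi\|^2\to1,\qquad\int\mu|g|\to\frac{\sqrt\pi}2,\qquad\int_{\Gamma^c\times\Omega^k}P\to0 .\tag{6}$$

Indeed, $\|\Psi\|^2$ is an average of the variables $2^{-k}\|G\varphi(u)\|^2$, each with mean $1$ and variance $2^{-k}$. The second quantity has mean $\mathbb E|\gamma|=\sqrt\pi/2$ and is $2^{-k/2}$-Lipschitz in $G$. The third, multiplied by $\|\Psi\|^2$, has mean at most $1/d$.

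Any rule for answering $k$ random bases produces a record density bounded by $2^k$. The next lemma shows that no such rule correlates with $g$ on a large set of head records.

**Lemma 6.** *Fix $\delta>0$ and a Lipschitz function $w:\mathbb C\to[0,1]$, and put $\bar w=\mathbb Ew(\gamma)$. With probability $1-o(1)$ over $G$, every probability density $\beta\le2^k$ on $\Omega^k$ satisfies*

$$\Big|\Big\{u\in\Gamma:\int\beta(v)\,w(g(u,v))\,dv>\bar w+\delta\Big\}\Big|<e^{-c}.\tag{7}$$

**Proof.** Let $K>0$ be a Lipschitz constant of $w$, and put

$$a=\frac{\delta^2}{32K^2},\qquad R=\lceil4k/a\rceil,\qquad R'=\lceil4c/a\rceil .$$

Call a tuple $(u^1,\dots,u^R,v^1,\dots,v^{R'})$ regular if the Gram matrices of $(\varphi(u^i))_i$ and $(|v^j\rangle)_j$ both have operator norm at most $2$. Call it a witness if it is regular and

$$S=\frac1{RR'}\sum_{i,j}w(g(u^i,v^j))>\bar w+\frac\delta2 .$$

For a fixed regular tuple, $S$ has mean $\bar w$ and is $2K/\sqrt{RR'}$-Lipschitz in $G$. By Theorem 3, the tuple is a witness with probability at most $e^{-2aRR'}$. By Markov's inequality, with probability $1-o(1)$ the set of witnesses has measure at most $e^{-aRR'}$. Fix such a $G$.

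Suppose that (7) fails for some $\beta$, and let $A$ be the set appearing there. Draw the $u^i$ uniformly from $A$ and the $v^j$ from $\beta$, all independently. Then $S\in[0,1]$ has mean greater than $\bar w+\delta$. It thus exceeds $\bar w+\delta/2$ with probability at least $\delta/2$.

For every $v'$, Hölder's inequality gives

$$\int\beta(v)|\langle v|v'\rangle|^2dv\le\Big(2^k\int|\langle v|v'\rangle|^6dv\Big)^{1/3}=2^{-k/3}\le n^{-7/3}.$$

A Gram matrix of unit vectors has norm at most $2$ if its off-diagonal part has Frobenius norm at most $1$. By Definition 2 and Markov's inequality, the sampled tuple fails to be regular with probability at most

$$R^2d^{-5/2}+R'^2n^{-7/3}=o(1),$$

because $R=O(\ln n)$ and $R'=O(n\ln n)$. Hence it is a witness with probability at least $\delta/4$.

The density of the sampled tuple is at most $e^{cR}2^{kR'}\le e^{aRR'/2}$. The witnesses therefore have measure at least $(\delta/4)e^{-aRR'/2}$, which is a contradiction. □

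We first apply this lemma to a single block, with the head placed before the tail.

**Theorem 4.** *Let $L=1$ and fix $\varepsilon>0$. With probability $1-o(1)$ over $G$, every recurrent sampler with $b\ln2\le c-n$ satisfies $F(P,q)\le\sqrt\pi/2+\varepsilon$.*

**Proof.** Fix the seed and condition on the hidden state after step $t$. This gives

$$q(u,v)=\sum_h\alpha_h(u)\beta_h(v),\tag{8}$$

with at most $2^b$ terms. Here $\sum_h\alpha_h\le2^t$ and each $\beta_h\le2^k$ are probability densities.

Fix $M>2/\varepsilon$ and put $W=\min(|g|,M)$. Apply Lemma 6 with $w(z)=\min(|z|,M)/M$ and $\delta=M^{-2}$. Using (7) for each $\beta_h$, we get

$$\int_{\Gamma\times\Omega^k}qW\le\frac{\sqrt\pi}2+\frac1M+M\,2^{t+b}e^{-c}\le\frac{\sqrt\pi}2+\frac1M+o(1).$$

This inequality is linear in $q$, so it survives averaging over the seed.

On the other hand, $|g|^2/W\le|g|+|g|^2/M$, where the quotient is read as zero if $g=0$. Equations (5) and (6) give $\int P/W\le\sqrt\pi/2+1/M+o(1)$. By Cauchy–Schwarz,

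$$F(P,q)\le\Big(\int\frac PW\Big)^{1/2}\Big(\int_{\Gamma\times\Omega^k}qW\Big)^{1/2}+\Big(\int_{\Gamma^c\times\Omega^k}P\Big)^{1/2}\le\frac{\sqrt\pi}2+\frac1M+o(1).$$

□

This already determines the memory of a typical pure state.

**Theorem 5.** *Fix $\varepsilon>0$. With probability tending to $1$, a Haar-random pure state of $n$ qubits has the following properties:*

*(1) The memoryless sampler that outputs fair coins has mean fidelity at least $\sqrt\pi/2-\varepsilon$.*

*(2) Every recurrent sampler with $b\le n\log_2n-2n\log_2\ln n$ has mean fidelity at most $\sqrt\pi/2+\varepsilon$.*

*(3) Some sampler with deterministic updates and $b=n\log_2n+O_\varepsilon(n)$ has mean fidelity at least $1-\varepsilon$.*

**Proof.** Take $L=1$, $d=t/2$ and the complete list. Then $\mu=1$, and $\Psi/\|\Psi\|$ is Haar distributed. Fair coins have fidelity $\|\Psi\|^{-1}\int|g|$, so the first claim follows from (6). Since $c=n\ln n-n\ln\ln n-O(n)$, the second follows from Theorem 4. The third follows from Theorem 2 and $H(\rho)\le n\ln2$. □

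To reach fidelities below $\sqrt\pi/2$, we use several blocks. The test checks that the sampler avoids outcomes of very small amplitude.

**Proof of Theorem 1.** A density matrix with at most $s$ nonzero entries has $H(\rho)\le\ln s$. Both upper bounds follow from Theorem 2.

For the lower bounds, suppose that $n^{64L}\le s\le4^n$ and put $d=(\ln s)/(64L)$. Then $\ln n\le d\le t/2$. With the short list from Lemma 5, the vector $\Psi$ has at most $2^kN\le e^{32d}$ nonzero amplitudes.

Take $L$ copies of $\Psi/\|\Psi\|$. Place all heads first, then the tails one after another, and then any remaining qubits in the state $|0\rangle$. The resulting density matrix $\rho$ has at most $e^{64Ld}=s$ nonzero entries. Moreover,

$$Lc=(1-o(1))\,n\ln\ln s .\tag{9}$$

For $L=1$, equation (9) and Theorem 4 prove part (1).

For part (2), put

$$\lambda=L^{-1/3},\qquad w(z)=\min(1,|z|/\lambda),\qquad\tau=1-\lambda^2/20 .$$

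Since $|\gamma|^2$ is exponential with mean $1$,

$$1-\bar w\ge\tfrac12\big(1-e^{-\lambda^2/4}\big)\ge\frac{\lambda^2}{10},\qquad\mathbb E\,|\gamma|^2(1-w(\gamma))\le\lambda^4 .$$

By Markov's inequality, (6) and Lemma 6, we can fix $G$ such that (7) holds with $\delta=\lambda^2/20$ and $\int P\,(1-\mathbf 1_\Gamma w(g))\le3\lambda^4$. Note that $\bar w+\delta\le\tau$.

Let $u_i$ and $v_i$ now denote the records of the $i$-th head and tail. Define

$$W(\mathbf u,\mathbf v)=\prod_{i=1}^L\mathbf 1_\Gamma(u_i)\,w(g(u_i,v_i)).$$

The true state satisfies

$$\int P_\rho(1-W)\le3L\lambda^4=3L^{-1/3}.\tag{10}$$

Consider a sampler with $b\le(1-\varepsilon)n\log_2\ln s$, and fix its seed. Cutting after the last head gives a decomposition as in (8), now with $\sum_h\alpha_h\le2^{Lt}$. Each $\beta_h$ factors into the conditional densities of $v_i$ given $v_{<i}$. All these densities are at most $2^k$, since the bases of each tail are independent of the earlier records.

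Put $r=c/\ln(1/\tau)\ge1$, so that $\tau^r=e^{-c}$. For a single block and any probability density $\beta\le2^k$, inequality (7) gives

$$\int_\Gamma\Big(\int\beta(v)w(g(u,v))\,dv\Big)^rdu\le\tau^r+e^{-c}=2e^{-c}.\tag{11}$$

We claim that $J_h(\mathbf u)=\int\beta_h(\mathbf v)W(\mathbf u,\mathbf v)\,d\mathbf v$ satisfies $\|J_h\|_r^r\le(2e^{-c})^L$. This follows by induction on the number of blocks, with $w$ and $r$ held fixed. Let $\beta$ be the marginal density of $v_1$. Condition on $v_1$ and apply Minkowski's inequality in $u_2,\dots,u_L$. The induction hypothesis gives

$$\|J_h(u_1,\cdot)\|_r\le(2e^{-c})^{(L-1)/r}\,\mathbf 1_\Gamma(u_1)\int\beta(v_1)w(g(u_1,v_1))\,dv_1,$$

and (11) completes the step.

Since $\sum_h\int\alpha_h=1$, Jensen's inequality now yields

$$\int qW\le\Big(\sum_h\int\alpha_hJ_h^r\Big)^{1/r}\le\big(2^{b+Lt}(2e^{-c})^L\big)^{1/r}=\tau^{\,L-(b+Lt+L)(\ln2)/c}.$$

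By (9), the exponent is at least $\varepsilon L/2$ for large $n$. Hence $\int qW\le e^{-\varepsilon L^{1/3}/40}$, and this remains true after averaging over the seed.

Split $\sqrt{P_\rho q}$ using $1=W+(1-W)$. Cauchy–Schwarz and (10) give

$$F(P_\rho,q)\le\Big(\int qW\Big)^{1/2}+\Big(\int P_\rho(1-W)\Big)^{1/2}\le e^{-\varepsilon L^{1/3}/80}+\sqrt3\,L^{-1/6}.$$

Choose $L$ so that the right-hand side is smaller than $f$, and set $C_{f,\varepsilon}=64L$. □

## 5. Recurrent Neural Networks

We now return to the architecture of [4]. Suppose a network passes $D$ numbers from one step to the next, each stored with $p$ bits. For a Long Short-Term Memory network, these include the cell state. Together with the previous outcome, this is a sampler with deterministic updates and $b=Dp+1$.

The fidelity levels $0.9$ and $0.95$ used in [4] both exceed $\sqrt\pi/2$. At either level, a network family that represents all polynomially sparse states must have

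$$Dp\ge(1-o(1))\,n\log_2\ln n .$$

A linear hidden dimension at fixed precision is therefore insufficient. The dimension $2n^2$ provides asymptotically more memory than any state requires. These conclusions are asymptotic and do not constrain the experiments on 6 to 12 qubits in [4]. Also, Theorem 2 bounds only the hidden state. It gives no bound on the number of weights or the training time.

**Remark 1.** *The superlinear cost comes from the continuous choice of bases. If each basis is one of $X$, $Y$, $Z$, the entire record fits into $n\log_26$ bits, and every state can be sampled exactly with that memory.*

**Remark 2.** *The proof of Theorem 4 uses only the decomposition (8). It thus applies to one-way communication with unlimited shared randomness, where Alice receives the first $t$ bases together and Bob receives the last $k$. For a Haar-random state, fidelity above $\sqrt\pi/2+\varepsilon$ requires $(1-o(1))\,n\log_2n$ bits of communication, although Bob holds only $O(\log n)$ qubits and every measurement acts on one qubit.*

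## 6. Conclusion

We have determined the leading term of the memory needed for recurrent sample tomography in Haar-random product bases. In the ranges of Theorem 1, it is $\log_2\ln s$ bits per qubit for states with $s$ nonzero entries. Deterministic updates attain this value, and neither random updates nor a free random seed improve it. For typical pure states, memory slightly below $n\log_2n$ gives asymptotically no gain in fidelity over fair coins.

Three questions remain. We do not know the least exponent $a$ for which sparsity $n^a$ forces superlinear memory. Our lower bound concerns a prescribed order of the qubits. For Haar-random states the choice of a fixed order is immaterial, but sparse states may benefit from an order adapted to the state. Finally, it is open whether networks with the memory of Theorem 2 can be trained efficiently for sparse states.

## References

1. G. Torlai, G. Mazzola, J. Carrasquilla, et al. (2018). "Neural-network quantum state tomography". *Nature Physics*, 14, 447–450.
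2. J. Carrasquilla, G. Torlai, R.G. Melko, and L. Aolita (2019). "Reconstructing quantum states with generative models". *Nature Machine Intelligence*, 1, 155–161.
3. A.W.R. Smith, J. Gray, and M.S. Kim (2021). "Efficient quantum state sample tomography with basis-dependent neural networks". *PRX Quantum*, 2, 020348.
4. K. Tang and J. Lai (2025). "Polynomial complexity of quantum sample tomography". *Quantum Information & Computation*, 25, 156–174.
5. S. Aaronson (2007). "The learnability of quantum states". *Proceedings of the Royal Society A*, 463, 3089–3114.
6. B.F. Toner and D. Bacon (2003). "Communication cost of simulating Bell correlations". *Physical Review Letters*, 91, 187904.
7. G. Brassard, R. Cleve, and A. Tapp (1999). "Cost of exactly simulating quantum entanglement with classical communication". *Physical Review Letters*, 83, 1874–1877.
8. A. Montanaro (2019). "Quantum states cannot be transmitted efficiently classically". *Quantum*, 3, 154.
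9. W. Kretschmer, S. Grewal, M. DeCross, et al. (2025). "Demonstrating an unconditional separation between quantum and classical information resources". arXiv:2509.07255.
10. G. Brassard, L. Devroye, and C. Gravel (2019). "Remote sampling with applications to general entanglement simulation". *Entropy*, 21, 92.
11. H. Buhrman, P. Høyer, S. Massar, and H. Röhrig (2003). "Combinatorics and quantum nonlocality". *Physical Review Letters*, 91, 047903.
12. M.J. Renner (2026). "A lower bound on the classical simulation cost of star-network correlations". arXiv:2608.03986.
13. X. Gao, E.R. Anschuetz, S.-T. Wang, J.I. Cirac, and M.D. Lukin (2022). "Enhancing generative models via quantum correlations". *Physical Review X*, 12, 021037.
14. E.R. Anschuetz, H.-Y. Hu, J.-L. Huang, and X. Gao (2023). "Interpretable quantum advantage in neural sequence learning". *PRX Quantum*, 4, 020338.
15. "Memory requirements and learning horizons in autoregressive neural quantum states" (2026). arXiv:2612.36616.
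16. J. Bowles, F. Hirsch, M.T. Quintino, and N. Brunner (2015). "Local hidden variable models for entangled quantum states using finite shared randomness". *Physical Review Letters*, 114, 120401.
17. P. Raghavendra and N. Tan (2012). "Approximating CSPs with global cardinality constraints using SDP hierarchies", in *Proceedings of the 23rd ACM-SIAM Symposium on Discrete Algorithms*, 373–387.
18. G. Pisier (1981). "Remarques sur un résultat non publié de B. Maurey". *Séminaire d'Analyse Fonctionnelle 1980–1981*, exposé 5.
19. S. Boucheron, G. Lugosi, and P. Massart (2013). *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press.
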